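# πBO Competes with Every Strategy: The Sharp Price of a Decaying User Belief

Claude

*Autonomous unpublished manuscript*

## Abstract

πBO (Hvarfner et al., 2022) steers Bayesian optimization by multiplying Expected Improvement (EI) at iteration $n$ by $\pi^{\beta/n}$, where $\pi$ is the user's belief about the location of the optimum. Its guarantee charges the full range of this weight, $C_{\pi,n}=(\sup\pi/\inf\pi)^{\beta/n}$, and cannot show that a belief ever helps. We compare πBO with the best deterministic strategy that knows the kernel and the belief and makes $m$ evaluations, in a loss that weights each point by the belief. For every bounded kernel and every search space, πBO is worse by at most the factor $C_{\pi,n}^{\alpha/(1-\alpha)}$ with $\alpha\approx m/n$, up to a constant, an iterated logarithm and an exponentially small remainder. Even if the belief vanishes, πBO attains the optimal loss raised to the power $1-\alpha$. Both exponents are optimal. For the ordinary loss, the correct factor is essentially $C_{\pi,n-m}$. The originally stated comparison with EI, which has the factor $C_{\pi,n}$, fails even for a Matérn kernel.

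## 1 Introduction

Bayesian optimization (BO) is designed for objectives that can be evaluated only a few times. Its users often have an opinion about where the optimum lies, and πBO is a simple way to use that opinion: it multiplies the acquisition function by a power of the belief and lets the exponent decay. Hvarfner et al. (2022) report large gains from good beliefs and recovery from bad ones.

The theory is less complete. Their Theorem 1 states that the worst-case loss of πBO is at most $C_{\pi,n}$ times that of EI. From it they derive the rate $n^{-(\nu\wedge1)/d}$, up to logarithms, for kernels of smoothness $\nu$ in dimension $d$. The proof compares two upper bounds rather than the two losses. Vazquez and Petit (2026) have since shown that any approximate maximizer of EI attains the optimal Matérn rate $n^{-\nu/d}$, and this covers πBO.

Both analyses treat the belief as an error in maximizing EI. They need a compact domain and a belief bounded away from zero, and their bounds worsen as the belief becomes more informative. This matters at the default setting, where $\beta$ is a tenth of the budget, so that $C_{\pi,n}$ at the last iteration does not tend to one. We ask how far πBO can fall behind a strategy designed optimally for the same kernel and belief.

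**Our contributions** Section 2 fixes the setting and reviews earlier work. We then obtain the following results.

1. We bound the loss of πBO by that of the best belief-aware strategy, with constants that do not depend on the kernel, the dimension, the search space, $\pi$ or $\beta$ (Section 3).
2. We show that the dependence on the belief is optimal, and that the originally stated inequality is false as a comparison of worst-case losses (Sections 4.1 and 4.2).
3. We deduce valid asymptotic comparisons with EI, and a rate on all of $\mathbb R^d$ that improves as the belief concentrates (Sections 4.2 and 4.3).

## 2 Background and Related Work

### 2.1 Black-box Optimization with a User Belief

Let $\mathcal X$ be a nonempty set and $K$ a positive semidefinite kernel on it with $K(x,x)\le1$. Write $\mathcal H$ for its reproducing kernel Hilbert space and $K_x=K(\cdot,x)$. We minimize an unknown $f\in\mathcal H$ with $\|f\|\le R$, where $R>0$, from exact evaluations.

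A *belief*, or prior, is a bounded function $\pi:\mathcal X\to[0,\infty)$ that is not identically zero. Its scale does not affect the algorithm, so we take $\sup\pi=1$. For $\beta>0$ and real $t>0$, put

$$\pi_t=\pi^{\beta/t},\qquad C_{\pi,t}=(\inf\pi)^{-\beta/t}\in[1,\infty].$$

### 2.2 Bayesian Optimization

**Model.** The surrogate is a zero-mean Gaussian process with fixed covariance $\sigma^2K$, $\sigma>0$. An arbitrary initial design of $M\ge1$ points is followed by iterations $t=1,2,\dots$. Let $W_t$ be the span of the $K_x$ over the points evaluated *before* iteration $t$, and let $f_t^*$ be the smallest value among those points. The posterior mean is $\mu_t$ and the posterior standard deviation is $\sigma s_t$, where

$$\mu_t=P_{W_t}f,\qquad s_t(x)=\operatorname{dist}(K_x,W_t),$$

and $P_W$ denotes orthogonal projection onto $W$.

**Acquisition function.** Let $\tau(z)=\mathbb E(z+Z)^+$ with $Z$ standard normal. Then

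$$\mathrm{EI}_t(x)=\sigma s_t(x)\,\tau\!\left(\frac{f_t^*-\mu_t(x)}{\sigma s_t(x)}\right),$$

which is read as $(f_t^*-\mu_t(x))^+$ when $s_t(x)=0$. The πBO strategy $\mathrm{EI}_\pi$ evaluates a point $x_t$ with

$$\pi_t(x_t)\,\mathrm{EI}_t(x_t)\ \ge\ \eta\,\sup_{x\in\mathcal X}\pi_t(x)\,\mathrm{EI}_t(x).\tag{1}$$

The original algorithm has $\eta=1$, in which case we assume that maximizers exist. We allow any fixed $\eta\in(0,1]$. Vanilla EI is the case $\pi\equiv1$.

### 2.3 Related Work

Earlier work bears on our results in three ways.

**Beliefs over the optimum.** Souza et al. (2021) and Hvarfner et al. (2024) place the belief in the model, whereas πBO places it in the acquisition function. Giroux et al. (2026) study a fixed multiplier bounded away from zero. They obtain the rate of Bull (2011) with a constant that depends on the multiplier at the optimum, a dependence that our weighted loss also captures. Hennig et al. (2026) prove budget savings from priors for successive halving, a different algorithm and setting.

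**Convergence of EI.** Bull (2011) established the Matérn minimax rate and the inequalities between expected and actual improvement that we use. The closest work to ours is Vazquez and Petit (2026). They bound the regret of approximate EI maximizers for continuous kernels on compact sets, through Kolmogorov widths and an estimate that holds for arbitrary query sequences. They deduce minimax optimality for Matérn kernels, and for the Gaussian kernel up to a constant in the exponent. Applied to πBO, their one-step contraction factor has the form $1-c/C_{\pi,t}$, which degenerates for concentrated beliefs.

**Greedy approximation.** Binev et al. (2011) encode greedy selection in a triangular matrix, and DeVore et al. (2013) compare its determinant with Kolmogorov widths. Our Lemma 5 is their argument with rescaled columns. Santin and Haasdonk (2017) and Neumayer et al. (2026) apply this theory to designs that maximize the posterior variance. For GP-UCB, Liu (2026, Lemma 6) controls the earlier uncertainty at a later query, among queries of comparable value. Lemma 3 serves a similar purpose for EI without restricting the values to a common scale.

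## 3 Methodology

### 3.1 Prior-weighted Loss

A worst case over all locations of the optimum cannot reward a correct belief, so we weight the locations. For $w:\mathcal X\to[0,1]$, the loss of a deterministic strategy $u$ after $n$ iterations is

$$\mathcal L_n(u,w)=\sup_{\|f\|\le R}\ \sup_{x\in\mathcal X}\ w(x)\,\big(f(x_n^*)-f(x)\big)^+,$$

where $x_n^*$ is the best evaluated point. If $f$ has a minimizer $x^*$ with $w(x^*)>0$, its simple regret is at most $\mathcal L_n(u,w)/w(x^*)$.

Let $\mathcal L_m^*(w)$ be the infimum of this loss over deterministic adaptive strategies that make $m$ evaluations in total. These strategies may depend on $K$, $R$ and $w$. For $w\equiv1$ we write $\mathcal L_n(u)$ and $\mathcal L_m^*$. This is the loss used by Bull (2011) and Hvarfner et al. (2022).

We regard the initial design and the tie-breaking rule of πBO as fixed. All upper bounds are proved for every run satisfying (1), so they also hold when these choices are random.

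The weighted Kolmogorov width is

$$d_m(w)=\inf_{\dim V\le m}\ \sup_{x\in\mathcal X}\ w(x)\operatorname{dist}(K_x,V).$$

A classical argument, recalled in Lemma 1, gives $R\,d_m(w)\le\mathcal L_m^*(w)$.

### 3.2 Theoretical Analysis

Define iterated logarithms by $\Lambda_0(m)=m$ and $\Lambda_{j+1}(m)=1+\ln\Lambda_j(m)$. All proofs are in Appendix A.

**Theorem 1.** *For every $\varepsilon\in(0,1/2]$ there are $C,c>0$, depending only on $\varepsilon$, $R/\sigma$ and $\eta$, such that the following holds for every $\mathcal X$, $K$, $\pi$, $\beta$ and initial design. Let $n,m,k,J$ be positive integers with*

$$\alpha:=(1+\varepsilon)\frac{m+k}{n}\ \le\ \frac{1-\varepsilon}{J}.$$

*Let $\delta\ge d_m(\pi_n)$; in particular, one may take $\delta=\mathcal L_m^*(\pi_n)/R$. Then*

$$\mathcal L_n(\mathrm{EI}_\pi,\pi_n)\ \le\ CR\,\Lambda_{J-1}(m)^{1/\varepsilon}\,\min\Big\{C_{\pi,n}^{\alpha/(1-\alpha)}\,\delta,\ \ \delta^{1-\alpha}\Big\}+2Re^{-ck}.\tag{2}$$

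*The first entry of the minimum is omitted if $C_{\pi,n}=\infty$.*

The parameters $k$ and $J$ belong to the analysis, not to the algorithm. Taking $k\ge c^{-1}\ln(1/\delta)$ makes the last term at most $2R\delta$. With $J$ fixed, $m$ can be a constant fraction of $n$. With $J=1+\log^*m$, where $\log^*m$ counts the binary logarithms needed to bring $m$ to at most one, we have $\Lambda_{J-1}(m)\le3$.

The belief therefore has two effects. It lowers the benchmark from $\mathcal L_m^*$ to $\mathcal L_m^*(\pi_n)$. It also costs the factor $C_{\pi,n}^{\alpha/(1-\alpha)}=C_{\pi,(1-\alpha)n}/C_{\pi,n}$, which measures how much the weights change over roughly the last $m$ iterations. Discarding the first effect gives a bound on the ordinary loss.

**Corollary 1.** *In the setting of Theorem 1, if $\inf\pi>0$, then*

$$\mathcal L_n(\mathrm{EI}_\pi)\ \le\ C\,\Lambda_{J-1}(m)^{1/\varepsilon}\,C_{\pi,(1-\alpha)n}\,\mathcal L_m^*+2R\,C_{\pi,n}\,e^{-ck}.$$

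*Here $\mathcal L_m^*$ may be replaced by $R\,d_m(1)$.*

The proof divides the iterations into two kinds. When the realized improvement exceeds the posterior standard deviation, a more sharply weighted regret contracts at a rate that does not depend on the belief. The remaining queries may be far from maximizing the variance. However, once the weights are normalized to decrease in time, suitable multiples of their feature vectors form an approximately greedy sequence.

## 4 Results

We first show that Theorem 1 has the right dependence on the belief. We then compare πBO with vanilla EI, and finally treat an unbounded search space.

### 4.1 Limits to the Robustness of πBO

**Theorem 2.** *Let $\eta=1$, $\beta>0$, $3\le m\le n$, $\Gamma\in(1,\infty]$ and $\delta\in(0,1)$, and put $\alpha=(m-3)/n$. There are a finite search space, a kernel, a belief with $C_{\pi,n}\le\Gamma$ and a one-point initial design such that $R\delta\le\mathcal L_m^*(\pi_n)\le\mathcal L_m^*\le2R\delta$ and, for every tie-breaking rule,*

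$$\mathcal L_n(\mathrm{EI}_\pi,\pi_n)\ge R\min\big\{\Gamma^{\alpha/(1-\alpha)}\delta,\ \delta^{1-\alpha}\big\},\qquad \mathcal L_n(\mathrm{EI}_\pi)\ge R\,C_{\pi,(1-\alpha)n}\,\delta .$$

If $m\to\infty$ with $\ln(1/\delta)=o(m)$, we can take $k=o(m)$ in Theorem 1. The values of $\alpha$ in the two theorems then agree up to a factor $1+\varepsilon+o(1)$. In this sense both exponents in (2), and the index $(1-\alpha)n$ in Corollary 1, are optimal.

### 4.2 Comparison of πBO against Vanilla EI

Theorem 1 of Hvarfner et al. (2022), read as a comparison of worst-case losses, asserts that $\mathcal L_n(\mathrm{EI}_\pi)\le C_{\pi,n}\mathcal L_n(\mathrm{EI})$. This fails by an unbounded factor for the Matérn kernel with $\nu=1/2$.

**Proposition 1.** *Let $K(x,y)=e^{-|x-y|}$ and $\eta=1$, and fix $R,\sigma,\beta$. There is $c'>0$ such that, for every multiple $n\ge60$ of $20$, some compact $\mathcal X\subset\mathbb R$ with nonempty interior and some continuous positive belief satisfy*

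$$\mathcal L_n(\mathrm{EI}_\pi)\ \ge\ c'\,\frac{n^{1/40}}{(\ln n)^2}\;C_{\pi,n}\,\mathcal L_n(\mathrm{EI}),$$

*where both strategies start from the design $\{0\}$.*

In this example the domain and the belief depend on $n$. When they are fixed, the following comparisons hold.

**Corollary 2.** *Fix $\mathcal X,K,R,\sigma,\eta,\beta$, the initial design and a belief with $\inf\pi>0$, and let $n\to\infty$.*

*(a) If $0<\mathcal L_m^*\le D\mathcal L_{2m}^*$ for some $D$ and all $m$, then $\mathcal L_n(\mathrm{EI}_\pi)\asymp\mathcal L_n(\mathrm{EI})\asymp\mathcal L_n^*$.*

*(b) If $K(x,y)=e^{-|x-y|^2/2}$ and $\mathcal X\subset\mathbb R^d$ is compact with nonempty interior, with $d\ge2$, then*

$$\ln\mathcal L_n(\mathrm{EI}_\pi)\ \sim\ \ln\mathcal L_n(\mathrm{EI})\ \sim\ \ln\mathcal L_n^*\ \sim\ -\frac{(d!\,n)^{1/d}\ln n}{2d}.$$

For Matérn kernels on compact sets with nonempty interior, $\mathcal L_m^*\asymp m^{-\nu/d}$ (Bull, 2011, Theorem 1). Part (a) thus contains the rate of Vazquez and Petit (2026), while assuming neither stationarity nor smoothness. Part (b) identifies the constant in their Gaussian exponent for $d\ge2$.

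### 4.3 Case Study on an Unbounded Search Space

A user with a Gaussian belief may prefer not to choose a bounding box. Then $C_{\pi,n}=\infty$, and the earlier guarantees do not apply. Moreover, for the Gaussian kernel on $\mathbb R^d$, Lemma 1 gives $\mathcal L_n^*\ge R$ for every $n$, so no unweighted rate exists. We take $\beta$ proportional to the budget, as in the default setting.

**Corollary 3.** *Let $\mathcal X=\mathbb R^d$ with $d\ge2$, $K(x,y)=e^{-|x-y|^2/2}$ and $\pi(x)=e^{-|x-x_0|^2/(2\varsigma^2)}$. Run πBO for $n$ iterations with $\beta=\gamma n$, where $\gamma>0$. For all $\|f\|\le R$ and $x\in\mathbb R^d$,*

$$f(x_n^*)-f(x)\ \le\ C'R\,\exp\!\Big(\frac{\gamma|x-x_0|^2}{2\varsigma^2}\Big)\Big(1+\frac{\gamma}{\varsigma^2}\Big)^{-(d!\,n)^{1/d}/7},$$

*where $C'$ depends only on $R/\sigma$, $\eta$, $d$ and $\gamma/\varsigma^2$.*

A narrower belief gives a faster rate. Misplacing its center costs a factor that does not depend on $n$.

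## 5 Conclusion and Future Work

For every bounded kernel and belief, πBO tracks the best belief-aware deterministic strategy. Its price is the change in its weights over the number of iterations that this strategy needs, and we have determined the exponent of that price.

Our analysis assumes exact observations and fixed hyperparameters, and its constants grow quickly with $R/\sigma$. It does not compare πBO with randomized strategies. Corollary 2 gives equivalence up to constants or on a logarithmic scale. We do not settle whether $\mathcal L_n(\mathrm{EI}_\pi)/\mathcal L_n(\mathrm{EI})$ tends to exactly one for a fixed Matérn problem.

## 6 Ethics Statement and Reproducibility

This work is mathematical and uses no data or experiments. Theorem 2 shows that a confident belief can postpone useful evaluations until too little of the budget remains. Appendix A contains complete proofs.

## Appendix A: Proofs

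### A.1 Preliminaries

Our lower bounds use the classical zero-function adversary (see Novak, 1988).

**Lemma 1.** *Suppose that a deterministic strategy evaluates the finite set $X$ when $f=0$, and let $W=\operatorname{span}\{K_x:x\in X\}$. Its $w$-weighted loss is at least $R\sup_xw(x)\operatorname{dist}(K_x,W)$. In particular, $\mathcal L_m^*(w)\ge R\,d_m(w)$.*

*Proof.* Fix $x$ with $h=K_x-P_WK_x\ne0$, and let $f=-Rh/\|h\|$. This function vanishes on $X$, so the strategy again evaluates $X$ and its best value is $0$. But $f(x)=-R\|h\|$. ∎

For the upper bounds, divide $f$ by $\sigma$. We may then assume $\sigma=1$ and $\|f\|\le\rho:=R/\sigma$. Put

$$g_t(x)=f_t^*-f(x),\qquad I_t=g_t(x_t)^+ .$$

Then $g_{t+1}=g_t-I_t$, $g_t\le2\rho$ and $s_{t+1}\le s_t\le1$. We use the constants

$$c_0=\frac{\tau(-\rho)}{\tau(\rho)},\quad \kappa=1+\tau(\rho),\quad H=\frac{\kappa}{\eta c_0},\quad A=\frac{\kappa}{\eta\,\tau(-3\rho)},\quad c_1=\frac{\eta c_0}{2\rho+\tau(\rho)} .$$

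Note that $H\ge1$ and $\eta A\ge1/\tau(0)>2$.

By Cauchy–Schwarz, $|f-\mu_t|\le\rho s_t$. Since $\tau$ is increasing, wherever $s_t>0$ we have

$$s_t\,\tau(g_t/s_t-\rho)\ \le\ \mathrm{EI}_t\ \le\ s_t\,\tau(g_t/s_t+\rho).\tag{3}$$

As in Bull (2011, Lemma 8) and Vazquez and Petit (2026), it follows that

$$c_0\,g_t^+\ \le\ \mathrm{EI}_t\ \le\ g_t^++\tau(\rho)s_t.\tag{4}$$

The upper bound holds because $\tau$ is $1$-Lipschitz. For the lower bound, when $g_t\ge0$, (3) gives $\mathrm{EI}_t\ge g_t-\rho s_t$ and $\mathrm{EI}_t\ge\tau(-\rho)s_t$. Eliminate $s_t$ and use $\tau(\rho)=\rho+\tau(-\rho)$. Where $s_t=0$, we have $\mathrm{EI}_t=g_t^+$.

Fix a run of $n$ iterations and a point $z$ such that

$$r:=\pi_n(z)\,G>0,\qquad\text{where }G=g_{n+1}(z).$$

It suffices to bound $r$. By (1) and (4), for all $t\le n$,

$$\pi_t(x_t)\,\mathrm{EI}_t(x_t)\ \ge\ \eta c_0\,\pi_t(z)\,G>0.\tag{5}$$

Call iteration $t$ *exploiting* if $I_t>s_t(x_t)$, and *exploring* otherwise. By (4),

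$$\mathrm{EI}_t(x_t)\le\kappa I_t\ \text{ if $t$ is exploiting},\qquad \mathrm{EI}_t(x_t)\le\kappa s_t(x_t)\ \text{ if $t$ is exploring}.\tag{6}$$

In particular, $\pi(x_t)>0$ for all $t\le n$, and $s_t(x_t)>0$ at exploring iterations.

### A.2 Exploiting Iterations

**Lemma 2.** *Let $\theta=1-1/(2H^2)$. If at least $k$ iterations in $[\varepsilon n,n]$ are exploiting, then $r\le2\rho\,\theta^{\varepsilon k/2}$.*

*Proof.* The potential

$$\Psi_t=\sup_x\ \pi_n(x)^{2/\varepsilon}g_t(x)^+$$

is nonincreasing and at most $2\rho$. Let $t\in[\varepsilon n,n]$ be exploiting. Fix $x$ and put $\xi=\pi_t(x)/\pi_t(x_t)$. By (1), (4) and (6),

$$\xi\,g_t(x)^+\le HI_t .$$

Also $\pi_n(x)^{2/\varepsilon}=\xi^{2t/(\varepsilon n)}\pi_n(x_t)^{2/\varepsilon}$, and the exponent of $\xi$ is at least $2$.

If $\xi\le1/(2H)$, then

$$\pi_n(x)^{2/\varepsilon}g_t(x)^+\le\xi H\,\pi_n(x_t)^{2/\varepsilon}I_t\le\Psi_t/2\le\theta\Psi_t .$$

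If $\xi>1/(2H)$, then $I_t\ge g_t(x)^+/(2H^2)$, so $g_{t+1}(x)^+\le\theta g_t(x)^+$.

The two cases give $\Psi_{t+1}\le\theta\Psi_t$, and hence $\Psi_{n+1}\le2\rho\theta^k$. Since $G\le2\rho$,

$$\Big(\frac r{2\rho}\Big)^{2/\varepsilon}\le\pi_n(z)^{2/\varepsilon}\frac G{2\rho}\le\theta^k.\qquad∎$$

### A.3 Exploring Iterations

**Lemma 3.** *If $j\le n$ is exploring and $t\le j$, then*

$$\frac{s_t(x_j)}{s_j(x_j)}\ \le\ \eta A\,\max\Big\{1,\ \frac{\mathrm{EI}_t(x_j)}{\mathrm{EI}_j(x_j)}\Big\}.$$

*Proof.* Write $s=s_j(x_j)$, $S=s_t(x_j)$ and $g=g_j(x_j)$. Since $\eta A>2$, we may assume $S>2s$. As $g_t(x_j)\ge g$, (3) gives $\mathrm{EI}_t(x_j)\ge S\tau(g/S-\rho)$.

If $g\le-4\rho s$, then $g/S-\rho\ge g/(2s)-\rho\ge g/s+\rho$. The upper bound in (3) yields

$$\mathrm{EI}_t(x_j)\ge S\tau(g/s+\rho)\ge(S/s)\,\mathrm{EI}_j(x_j).$$

If $g>-4\rho s$, then $g/S\ge-2\rho$. By (6),

$$\mathrm{EI}_t(x_j)\ge S\tau(-3\rho)\ge\frac{S}{s}\cdot\frac{\tau(-3\rho)}{\kappa}\,\mathrm{EI}_j(x_j).\qquad∎$$

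Call $v_1,\dots,v_N\in\mathcal H$ *pivoted with levels* $\lambda_1\ge\dots\ge\lambda_N>0$ if there are finite-dimensional subspaces $U_1\subseteq\dots\subseteq U_N$ such that $v_i\in U_l$ for $i<l$ and

$$\operatorname{dist}(v_i,U_i)=\lambda_i,\qquad \operatorname{dist}(v_i,U_l)\le A\lambda_l\quad(l\le i).\tag{7}$$

Any block of consecutive terms of a pivoted sequence is pivoted.

**Lemma 4.** *Let $\omega$ be the minimum of $\pi_n$ on $\mathcal S=\{z,x_1,\dots,x_n\}$. Then*

$$\omega\ge\max\{1/C_{\pi,n},\ c_1r\}.\tag{8}$$

*Let $j_1<j_2<\cdots$ be the exploring iterations up to $n$. There is a pivoted sequence $v_i=a_iK_{x_{j_i}}$ whose levels and coefficients satisfy*

$$\lambda_i\ge r/H,\qquad 0<a_i\le\omega^{-(n-j_i)/j_i}\,\pi_n(x_{j_i}).\tag{9}$$

*Proof.* By (4), $\mathrm{EI}_t\le2\rho+\tau(\rho)$, so (5) gives $\pi_t(x_t)\ge c_1G\,\pi_t(z)$. Raise this to the power $t/n\le1$. Since $c_1G\le1$, we obtain $\pi_n(x_t)\ge c_1G\,\pi_n(z)=c_1r$. We also have $\pi_n(z)\ge c_1r$ and $\inf\pi_n=1/C_{\pi,n}$. This proves (8).

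Renormalize the weights by setting

$$w_t=\omega^{1-n/t}\,\pi_t=\omega\,(\pi_n/\omega)^{n/t}.$$

On $\mathcal S$ we have $1\le\pi_n/\omega\le1/\omega$. Therefore, on $\mathcal S$ and for $t\le n$, the weight $w_t$ is *nonincreasing* in $t$, and

$$\pi_n\le w_t\le\omega^{-(n-t)/t}\pi_n.\tag{10}$$

Put $E_t=w_t(x_t)\mathrm{EI}_t(x_t)$. Since $w_t$ is proportional to $\pi_t$, rule (1) says that $w_t\mathrm{EI}_t\le E_t/\eta$ everywhere. Evaluating at $z$ and using (4) and (10) gives $E_t\ge\eta c_0r$. Evaluating at $x_j$ gives, for $t\le j\le n$,

$$\frac{\mathrm{EI}_t(x_j)}{\mathrm{EI}_j(x_j)}\le\frac{E_t}{\eta E_j}\cdot\frac{w_j(x_j)}{w_t(x_j)}\le\frac{E_t}{\eta E_j}.\tag{11}$$

Define

$$\lambda_i=\frac1\kappa\min_{t\le j_i}E_t,\qquad a_i=\frac{\lambda_i}{s_{j_i}(x_{j_i})},\qquad U_i=W_{j_i}.$$

The levels are nonincreasing and at least $r/H$. By (6), $a_i\le w_{j_i}(x_{j_i})$, so (10) gives (9). By construction, $v_i\in U_l$ for $i<l$, and $\operatorname{dist}(v_i,U_i)=\lambda_i$.

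Finally, let $l\le i$ and choose $t\le j_l$ with $E_t=\kappa\lambda_l$. We have $s_{j_l}\le s_t$ and $E_{j_i}\ge\kappa\lambda_i$. Lemma 3 and (11) therefore give

$$\operatorname{dist}(v_i,U_l)\le\lambda_i\frac{s_t(x_{j_i})}{s_{j_i}(x_{j_i})}\le\lambda_i\,\eta A\max\Big\{1,\frac{\lambda_l}{\eta\lambda_i}\Big\}=A\lambda_l.\qquad∎$$

The next lemma adapts the determinant argument of DeVore et al. (2013).

**Lemma 5.** *Let $v_1,\dots,v_N$ be pivoted, where $N=m+q$ and $m,q\ge1$. Suppose that every $v_i$ is within distance $\delta$ of a subspace $V$ with $\dim V\le m$. Then*

$$\lambda_N^2\le e\,\delta^2\,(eA^2\Theta)^{m/q},\qquad \Theta=\min\{N,\ 1+2\ln(\lambda_1/\lambda_N)\}.$$

*Proof.* The vectors $h_l=(v_l-P_{U_l}v_l)/\lambda_l$ are orthonormal. Define $T:\mathcal H\to\mathbb R^N$ by $(Tv)_l=\langle v,h_l\rangle/\lambda_l$, so that $\|T\|\le1/\lambda_N$. The matrix with rows $Tv_i$ is lower triangular with unit diagonal.

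Fix $i$ and put $S_l=\sum_{l'\ge l}\langle v_i,h_{l'}\rangle^2$. For $l\le i$, the vectors $h_{l'}$ with $l'\ge l$ are orthogonal to $U_l$, so (7) gives $S_l\le A^2\lambda_l^2$. For $l>i$, we have $S_l=0$. Summation by parts yields

$$|Tv_i|^2=\frac{S_1}{\lambda_1^2}+\sum_{l=2}^NS_l\Big(\frac1{\lambda_l^2}-\frac1{\lambda_{l-1}^2}\Big)\le A^2\Big(1+\sum_{l=2}^N\Big(1-\frac{\lambda_l^2}{\lambda_{l-1}^2}\Big)\Big)\le A^2\Theta,$$

where the last step uses $1-y\le\min\{1,\ln(1/y)\}$ for $0<y\le1$.

Express the rows in an orthonormal basis of $\mathbb R^N$ whose first $m$ vectors span a space containing $TV$. The squared norms of the first $m$ columns sum to at most $NA^2\Theta$. Those of the last $q$ columns sum to at most $N\delta^2/\lambda_N^2$. Hadamard's inequality and the AM–GM inequality give

$$1\le\Big(\frac{NA^2\Theta}{m}\Big)^m\Big(\frac{N\delta^2}{q\lambda_N^2}\Big)^q.$$

Rearrange, using $N/q\le e^{m/q}$ and $(N/m)^{m/q}\le e$. ∎

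### A.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* By continuity we may assume $\delta>d_m(\pi_n)$. Choose $V$ with $\dim V\le m$ and $\pi_n(x)\operatorname{dist}(K_x,V)\le\delta$ for all $x$. Put

$$q=\lceil\varepsilon m/2\rceil,\qquad N=m+q,\qquad\alpha'=(1+\varepsilon/2)(m+k)/n .$$

Then $N\le2m$ and $m/q\le2/\varepsilon$.

**Step 1: blocks.** Let $1\le b\le J$. Since $b+k-2\le bk$, we have $bN+k-2\le b\alpha'n$. Thus each of the last $bN+k-1$ iterations has index

$$t\ge(1-b\alpha')n\ge\varepsilon n.\tag{12}$$

If at least $k$ of the last $JN+k-1$ iterations are exploiting, Lemma 2 gives the last term of (2), with $c=(\varepsilon/2)\ln(1/\theta)$.

Otherwise, split the last $JN$ exploring iterations into $J$ consecutive blocks of length $N$. Number them backwards, so that block $1$ is the latest. Block $b$ lies among the last $bN+k-1$ iterations. Write $B=\ln(1/\omega)$ and $\chi(y)=y/(1-y)$. By (9) and (12), the vectors of block $b$ are within distance

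$$\delta_b=\delta\,e^{B\chi(b\alpha')}$$

of $V$. Since $\chi'\le\varepsilon^{-2}$ on $[0,1-\varepsilon]$, for $b\ge2$ we have

$$2\ln(\delta_b/\delta_{b-1})\le\Delta:=2B\alpha'/\varepsilon^2.$$

**Step 2: recursion.** Let $\ell_b$ be the last level in block $b$. Define

$$a=2+(2/\varepsilon)\ln(eA^2),\qquad\Theta_J=2m,\qquad\Theta_{b-1}=\Delta+a(1+\ln\Theta_b).$$

We show by downward induction on $b$ that

$$\ell_b^2\le e\,\delta_b^2\,(eA^2\Theta_b)^{2/\varepsilon}.\tag{13}$$

For $b=J$ this follows from Lemma 5. Assume (13) for some $b\ge2$. If $\ell_{b-1}\le\delta_{b-1}$, the claim for $b-1$ is immediate. Otherwise, since the first level in block $b-1$ is at most $\ell_b$, the quantity $\Theta$ of Lemma 5 for that block is at most

$$1+2\ln\frac{\ell_b}{\delta_{b-1}}\ \le\ 2+\frac2\varepsilon\ln(eA^2\Theta_b)+\Delta\ \le\ \Theta_{b-1}.$$

Lemma 5 then gives (13) for $b-1$.

Let $Q=2\Delta+16a^2$. Since $1+\ln Q\le2\sqrt Q$, we have $\Delta+a(1+\ln Q)\le Q$. Hence $\Theta_b\le Q\Lambda_{J-b}(m)$ implies

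$$\Theta_{b-1}\le Q+a\ln\Lambda_{J-b}(m)\le Q\Lambda_{J-b+1}(m).$$

As $\Theta_J\le Q\Lambda_0(m)$, we obtain $\Theta_1\le Q\Lambda_{J-1}(m)$.

**Step 3: the price of the belief.** By (9) and (13),

$$r\le H\ell_1\le H\sqrt e\,\big(eA^2Q\Lambda_{J-1}(m)\big)^{1/\varepsilon}\,e^{B\chi(\alpha')}\delta .$$

The number $Q$ is an affine function of $B\alpha'\ge0$ whose coefficients depend only on $\varepsilon,\rho,\eta$. So $Q^{1/\varepsilon}\le C_2e^{\varepsilon B\alpha'/3}$ for some $C_2=C_2(\varepsilon,\rho,\eta)$. Moreover, $\chi(\alpha)-\chi(\alpha')\ge\alpha-\alpha'\ge\varepsilon\alpha'/3$. It follows that

$$r\le F\,\omega^{-\alpha/(1-\alpha)}\,\delta,\qquad F=C_3\,\Lambda_{J-1}(m)^{1/\varepsilon},$$

for some $C_3=C_3(\varepsilon,\rho,\eta)\ge1$.

Now apply (8). The bound $1/\omega\le C_{\pi,n}$ gives the first entry of the minimum in (2). The bound $\omega\ge c_1r$ gives $(c_1r)^{1/(1-\alpha)}\le c_1F\delta$, and hence $r\le\max\{1,1/c_1\}F\delta^{1-\alpha}$. This is the second entry. Multiply by $\sigma=R/\rho$ and take the supremum over $z$ and $f$. ∎

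*Proof of Corollary 1.* We have $\mathcal L_n(\mathrm{EI}_\pi)\le C_{\pi,n}\mathcal L_n(\mathrm{EI}_\pi,\pi_n)$ and $d_m(\pi_n)\le d_m(1)\le\mathcal L_m^*/R$. Apply Theorem 1 with $\delta=d_m(1)$, and use $C_{\pi,n}^{1/(1-\alpha)}=C_{\pi,(1-\alpha)n}$. ∎

### A.5 Proofs of the Lower Bounds

When $f=0$, we have $\mathrm{EI}_t=\sigma\tau(0)s_t$. With $\eta=1$, πBO then maximizes the score $\pi_ts_t$.

*Proof of Theorem 2.* Put

$$\omega=\max\{1/\Gamma,\delta^{1-\alpha}\}<1,\qquad \zeta=\delta\,\omega^{-1/(1-\alpha)}\le1.$$

Let $K$ be diagonal on a set with two kinds of points:

- $n+1$ *decoys*, with $K(x,x)=\delta^2$ and $\pi(x)=1$;
- $m-1$ *targets*, with $K(x,x)=\zeta^2$ and $\pi_n(x)=\omega$.

Then $C_{\pi,n}=1/\omega\le\Gamma$. The initial design is one decoy.

Every $f$ in the ball satisfies $|f|\le R\delta$ on the decoys. Evaluating all targets and one decoy therefore shows $\mathcal L_m^*\le2R\delta$. Any $m$ evaluations miss a decoy, so Lemma 1 gives $\mathcal L_m^*(\pi_n)\ge R\delta$.

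Run πBO on $f=0$. At each iteration $t\le n$, an unevaluated decoy is available with score $\delta$. A target has score at most $\omega^{n/t}\zeta$, which is strictly below $\delta$ for $t<(1-\alpha)n=n-m+3$. Targets can thus be selected only in the last $m-2$ iterations, and one remains unevaluated. By Lemma 1, the weighted loss is at least

$$R\omega\zeta=R\delta\,\omega^{-\alpha/(1-\alpha)}=R\min\big\{\Gamma^{\alpha/(1-\alpha)}\delta,\ \delta^{1-\alpha}\big\},$$

and the ordinary loss is at least $R\zeta=R\,C_{\pi,(1-\alpha)n}\,\delta$. ∎

*Proof of Proposition 1.* Write $n=20p$ and let $\mathcal X=[0,1]\cup\{2,3,\dots,p+2\}$. Set $\pi=1$ on $[0,1]$. On the $p+1$ isolated points, choose $\pi$ so that $\pi_{n-p}=1/(2\sqrt n)$. Then $C_{\pi,n}=(2\sqrt n)^{19/20}$.

The Gaussian process with covariance $K$ is Markov. Its variance at $x$, given all values at distance at least $y$ from $x$, is therefore

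$$1-\frac{2e^{-2y}}{1+e^{-2y}}=\tanh y.$$

Run πBO on $f=0$. Before iteration $t\le n$, at most $n$ points have been evaluated, so some point of $[0,1]$ is at distance at least $1/(2n)$ from all of them. Its score is at least $\sqrt{\tanh(1/(2n))}>1/(2\sqrt n)$. Hence no isolated point is selected while $t\le n-p$, and one remains unevaluated at the end. Lemma 1 gives $\mathcal L_n(\mathrm{EI}_\pi)\ge R\sqrt{\tanh1}$.

For vanilla EI, note that $\|K_x-K_y\|^2\le2|x-y|$. The isolated points together with the grid $\{1/p,\dots,1\}$ show that $d_{2p+1}(1)\le\sqrt{2/p}$. Apply Theorem 1 to the uniform belief with $m=2p+1$, $k=p$, $J=2$ and $\varepsilon=1/2$. The condition $\alpha\le1/4$ holds for $p\ge3$. We obtain $\mathcal L_n(\mathrm{EI})\le C_4R(\ln n)^2n^{-1/2}$, where $C_4$ depends only on $R/\sigma$. The claim follows because $1/2-19/40=1/40$. ∎

### A.6 Proofs of Corollaries 2 and 3

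In Corollary 2 it suffices to treat $\mathrm{EI}_\pi$, since vanilla EI is a special case. We use throughout that $\mathcal L_n(\mathrm{EI}_\pi)\ge\mathcal L_{n+M}^*$.

*Proof of Corollary 2(a).* For $n\ge M$, we have $\mathcal L_{n+M}^*\ge\mathcal L_n^*/D$, which is the lower bound.

For the upper bound, take $n\ge16$ so large that $C_{\pi,n}\le2$. It suffices to show that the quantity $r$ of Section A.1 is $O(\mathcal L_n^*)$, uniformly in $f$ and $z$. The hypothesis implies that $\mathcal L_n^*$ decays at most polynomially. If at least $n/4$ iterations in $[n/2,n]$ are exploiting, Lemma 2 with $\varepsilon=1/2$ therefore suffices.

Otherwise, $N\ge n/4$ of them are exploring. Number their vectors from Lemma 4 as $v_1,\dots,v_N$. By (8) and (9), the coefficients are at most $2$. So for every $m$, the vectors lie within distance $\delta_m:=3\mathcal L_m^*/R$ of a subspace of dimension at most $m$.

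For powers of two $m$ with $4m\le N$, put $y_m=\lambda_{4m}/\delta_m$. Lemma 5, applied to $v_{2m+1},\dots,v_{4m}$ with $q=m$, gives

$$y_m^2\le e^2A^2\min\{2m,\ 1+2\ln(\lambda_{2m}/\lambda_{4m})\}.$$

In particular $y_1^2\le2e^2A^2$. If $m\ge2$ and $y_m>y_{m/2}$, then $\lambda_{2m}/\lambda_{4m}\le\delta_{m/2}/\delta_m\le D$. By induction, $y_m^2\le e^2A^2(2+2\ln D)$ for all such $m$. The largest one satisfies $m>N/8\ge n/32$, so $\delta_m\le D^5\delta_n$. Hence $r\le H\lambda_{4m}=O(\mathcal L_n^*)$. ∎

**Gaussian features.** The Gaussian kernel has the feature map

$$x\mapsto e^{-|x|^2/2}\big(x^{\mathbf i}/\sqrt{\mathbf i!}\big)_{\mathbf i\in\mathbb N_0^d}\in\ell^2 .$$

Widths may be bounded using subspaces of $\ell^2$, because projecting such a subspace onto the closed span of the features does not increase its distance to any feature. Given $m$, let $p$ be the largest integer with $\binom{p-1+d}{d}\le m$, so that $p\sim(d!\,m)^{1/d}$. Keeping the coordinates of degree less than $p$ gives a subspace $V$ with $\dim V\le m$ such that, for every $a\ge1$,

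$$\operatorname{dist}(K_x,V)^2\le e^{-|x|^2}\sum_{j\ge p}\frac{|x|^{2j}}{j!}\le a^{-p}e^{(a-1)|x|^2}.\tag{14}$$

*Proof of Corollary 2(b).* Put $\psi(m)=(d!\,m)^{1/d}(\ln m)/(2d)$, so that $\psi(m)\sim\frac12p\ln p$. Since $\mathcal X$ is bounded, (14) with $a=p$ gives $d_m(1)\le e^{-(1-o(1))\psi(m)}$.

Fix $\varepsilon<1/3$ and apply Corollary 1 with $J=1$, $m=\lfloor(1-3\varepsilon)n\rfloor$ and $k=\lfloor\varepsilon n\rfloor$. Then $\alpha\le1-\varepsilon$, and both factors involving the belief tend to one. Since $\ln n=o(\psi(n))$ and $\psi(n)=o(n)$,

$$\liminf_{n\to\infty}\frac{-\ln\mathcal L_n(\mathrm{EI}_\pi)}{\psi(n)}\ge(1-3\varepsilon)^{1/d}.$$

Letting $\varepsilon\to0$ gives the upper bound on the loss.

Conversely, $\binom{p+d}{d}>m$, so any $m$ points are zeros of a nonzero polynomial $P=\sum b_{\mathbf i}x^{\mathbf i}$ of degree at most $p$. The function $h=e^{-|x|^2/2}P$ vanishes at these points and satisfies $\|h\|^2\le p!\sum b_{\mathbf i}^2$. Expanding $P$ in tensor Chebyshev polynomials on a cube inside $\mathcal X$ shows that $\sum|b_{\mathbf i}|\le e^{O(p)}\sup_{\mathcal X}|P|$. If $W$ is the span of the features of the $m$ points, then $h\perp W$, and so

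$$\sup_x\operatorname{dist}(K_x,W)\ge\sup_x\frac{|h(x)|}{\|h\|}\ge\frac{e^{-O(p)}}{\sqrt{p!}}.$$

Lemma 1 gives $\mathcal L_m^*\ge e^{-(1+o(1))\psi(m)}$. Together with $\mathcal L_{n+M}^*\le\mathcal L_n(\mathrm{EI}_\pi)$ and $\psi(n+M)\sim\psi(n)$, this proves all the equivalences. ∎

*Proof of Corollary 3.* By translation, assume $x_0=0$. Then $\pi_n(x)^2=e^{-\gamma|x|^2/\varsigma^2}$, so (14) with $a=1+\gamma/\varsigma^2$ gives $d_m(\pi_n)\le a^{-p/2}$.

For $n\ge10$, apply Theorem 1 with $\varepsilon=1/10$, $J=1$, $m=\lfloor n/3\rfloor$ and $k=\lfloor n/10\rfloor$. Then $\alpha\le1/2$, and the second entry of the minimum gives

$$\mathcal L_n(\mathrm{EI}_\pi,\pi_n)\le CR\,n^{10}a^{-p/4}+2Re^{-c\lfloor n/10\rfloor}.$$

Here $p\sim(d!\,n/3)^{1/d}$. For $d\ge2$ we have $4\cdot3^{1/d}<7$ and $n^{1/d}=o(n)$, so the right side is at most $C'R\,a^{-(d!\,n)^{1/d}/7}$. Since the loss never exceeds $2R$, enlarging $C'$ covers $n<10$. Dividing by $\pi_n(x)$ completes the proof. ∎
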